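# Which Bregman Divergences Let Shampoo Scale with Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo variants built from the Kullback–Leibler (KL), square-root (SQ), von Neumann (VN) and Frobenius (F) divergences train differently. The existing explanation rests on experiments and on a variance formula that treats one Kronecker factor as known. We prove a sharp threshold for the coupled online iteration. We measure a preconditioner by its *overhead*, the factor by which it must enlarge the batch to match the best dense preconditioner on a drifting quadratic. Suppose the gradient noise is Gaussian with Kronecker covariance, up to a bounded perturbation, and the two factors have comparable spectra. With a gradient history of constant length, trace-power exponent $q$ and inverse-root exponent $p$, the overhead is bounded over all widths and spectra if and only if $p+q\le1$. For the inverse square root, KL and SQ therefore have constant overhead. In the worst case, VN loses a factor linear in the width up to logarithms, and F loses an exponential factor. SQ keeps its guarantee even when it underestimates the second moment by an exponential factor. For arbitrary pairs of spectra, only KL has bounded overhead.

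## 1 Introduction

Shampoo (Gupta et al., 2018) preconditions a matrix gradient with a Kronecker product. Lin et al. (2026) derived several variants by fitting this product to the gradient second moment in a Bregman divergence. Liu et al. (2026) placed these variants in one family, with exponents $q=0,\frac12,1,2$ for KL, SQ, VN and F. In their GPT-2 runs, KL and SQ nearly tie, VN is worse, and F is much worse.

Their explanation is that a small $q$ counteracts the underestimation of small eigenvalues from few gradients. It leaves two gaps. Their finite-sample formula assumes that one factor is exact, whereas the optimizer feeds the errors of each factor into the other. The formula also measures estimation error, which need not determine training loss. We ask:

> *Which divergences give a nearly optimal preconditioner when the gradient history stays short and the width grows?*

We separate three questions.

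- **(Q1)** *What does an inaccurate preconditioner cost in training?*
- **(Q2)** *Which divergences keep that cost bounded?*
- **(Q3)** *How do the others fail?*

Our answers are summarized in Table 1.

- **(C1) A training criterion.** A classical tracking formula turns a held-out trace ratio into a batch-size overhead, independently of the Hessian (Proposition 1).
- **(C2) A guarantee at every width.** If $p+q\le1$ and the factor spectra are comparable, a constant history gives constant expected overhead. This holds from any initialization after a logarithmic burn-in, and for adaptively generated gradients. KL needs no condition on the spectra (Theorem 2).
- **(C3) Sharpness.** If $p+q>1$, the overhead grows at least polynomially, even with a history nearly proportional to the width. For every $q>0$, some condition on the spectra is necessary (Theorem 3).

**Table 1.** Worst-case overhead of inverse-square-root preconditioning for an $m\times m$ layer with a constant history.

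| | F | VN | SQ | KL |
|---|---|---|---|---|
| Exponent $q$ | $2$ | $1$ | $1/2$ | $0$ |
| Comparable factor spectra | $e^{\Omega(m)}$ | $\widetilde\Theta(m)$ | $\Theta(1)$ | $\Theta(1)$ |
| Arbitrary factor spectra | $e^{\Omega(m)}$ | $\widetilde\Omega(m)$ | $\Omega(\sqrt m)$ | $\Theta(1)$ |

## 2 Background

**Notation.** Gradients $G$ are $m\times n$ matrices, vectorized by rows. The eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ are extended by zeros beyond the dimension. We write $T_h(X)=\sum_{j\ge h}\lambda_j(X)$.

**Online trace-power Shampoo.** Fix $q\in[0,2]$ and $\beta\in(0,1)$, and put $\gamma=1-\beta$. Start from deterministic $L_0,R_0\succ0$. Refresh $t$ uses $N$ new gradients:

$$
\begin{aligned}
L_{t+1}&=\beta L_t+\gamma\Delta^L_t,&\Delta^L_t&=\frac1N\sum_{b=1}^N\frac{G_{t,b}R_t^{q-1}G_{t,b}^\top}{\operatorname{Tr}R_t^q},\\
R_{t+1}&=\beta R_t+\gamma\Delta^R_t,&\Delta^R_t&=\frac1N\sum_{b=1}^N\frac{G_{t,b}^\top L_t^{q-1}G_{t,b}}{\operatorname{Tr}L_t^q}.
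\end{aligned}\tag{1}
$$

This is the relaxed iteration of Liu et al. (2026), run on a stream. It is also the moving average of Lin et al. (2026), with matrix powers recomputed once per $N$ gradients. The history length is of order $N/\gamma$. The preconditioner is $S_t^{-p}$, where $S_t=L_t\otimes R_t$ and $p\in(0,\frac12]$.

**Gradient model.** Fix $A,B\succ0$ and an integer $\kappa\ge1$. Each gradient has the form

$$
G=A^{1/2}YB^{1/2},\qquad Y=Z+E.\tag{2}
$$

Conditionally on everything before this gradient, we assume that:

- $Z$ has independent standard Gaussian entries and is independent of $E$;
- $\|\omega^\top Y\omega'\|_{L^\nu}\le\kappa\sqrt\nu$ for all unit vectors $\omega,\omega'$ and all $\nu\ge1$.

The perturbation $E$ may have nonzero mean and depend on the training trajectory. The model includes centered Gaussian gradients whose covariance varies adaptively between $A\otimes B$ and $\kappa^2A\otimes B$. We call $E=0$ the *exact model*.

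**Comparable spectra.** The pair $(A,B)$ is *balanced* if

$$
\frac{\lambda_k(A)}{\lambda_1(A)}\le\kappa\,\frac{\lambda_{\lceil k/\kappa\rceil}(B)}{\lambda_1(B)}\quad\text{for all }k,
$$

and the same holds with $A$ and $B$ exchanged. Any two matrices with the same spectrum are balanced, whatever their condition number or effective rank.

Appendix A discusses related work. All proofs are in Appendix B.

## 3 The Training Cost of a Preconditioner

To answer Q1, let $x_j$ be the displacement from the minimizer of a quadratic with Hessian $H\succ0$. If the minimizer follows a random walk, stochastic gradient descent with a fixed preconditioner $P\succ0$ gives

$$
x_{j+1}=x_j-\eta P(Hx_j+g_j)+\delta\zeta_j .
$$

Here $g_j$ and $\zeta_j$ are independent centered noises with covariances $C/\mathsf b$ and $Q\ne0$, and $\mathsf b$ is the batch size. The following calculation is classical (Widrow et al., 1976; Benveniste and Ruget, 1982).

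**Proposition 1 (Tracking Loss).** *For every stable step size, the stationary value of $\frac12\mathbb E[x^\top Hx]$ is at least*

$$
\frac\delta2\sqrt{\operatorname{Tr}(PC)\operatorname{Tr}(P^{-1}Q)/\mathsf b}.
$$

*The best step size attains this value up to a factor $1+o(1)$ as $\delta\to0$.*

We define the **overhead**

$$
\Gamma_p(S,C)=\frac{\operatorname{Tr}(CS^{-p})\,(\operatorname{Tr}S^{1-p})^{p/(1-p)}}{(\operatorname{Tr}C^{1-p})^{1/(1-p)}}.
$$

It is at least one, equals one for $S\propto C$, and is multiplicative over Kronecker products.

**Interpretation.** For $Q=I$, the best dense preconditioner is $C^{-1/2}$. To match its loss under small drift, $S^{-1/2}$ needs a batch $\Gamma_{1/2}(S,C)$ times larger, with both step sizes tuned. For general $p$, the same holds for $S^{-p}$ and $C^{-p}$ under the worst $Q$ in the Schatten unit ball of order $(1-p)/(1-2p)$, by norm duality.

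Also, $\sqrt{\Gamma_{1/2}}$ is the approximation ratio of the best multiple of $S^{-1/2}$ in the objective $\operatorname{Tr}(PC)+\operatorname{Tr}P^{-1}$. This objective underlies full-matrix AdaGrad (Duchi et al., 2011) and PSGD (Li, 2019).

> **Takeaway.** The overhead is the part of the preconditioning error that step-size tuning cannot remove.

## 4 Constant Overhead from a Constant History

We next answer Q2. Choose $\kappa_0\ge1$ with $\kappa_0^{-1}A\otimes B\preceq S_0\preceq\kappa_0A\otimes B$. Let $C_t$ be the conditional second moment of the first gradient after $S_t$ is formed.

**Theorem 2 (Width-Free Preconditioning).** *There are $N_0$, $K$ and $\rho<1$, depending only on $p,q,\beta,\kappa$, such that the following holds under (2). Let $N\ge N_0$ and $t\ge1$, and put $K_t=K(1+\rho^t\kappa_0^2)$.*

- **(a)** *If $q>0$, $p+q\le1$ and $(A,B)$ is balanced, then $\mathbb E\,\Gamma_p(S_t,C_t)\le K_t$.*
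- **(b)** *If $q=0$ and $1/\kappa\le m/n\le\kappa$, then for all $A,B$,*
$$\mathbb E\,\Gamma_p(S_t,C_t)\le K_t,\qquad \mathbb E\,\lambda_1\big(S_t^{-1}(A\otimes B)\big)\le K_t.$$
- **(c)** *If $q=1$ and $(A,B)$ is balanced, then $\mathbb E\,\Gamma_{1/2}(S_t,C_t)\le\sqrt{mn}\,K_t$.*

The burn-in is $O(1+\log\kappa_0)$ refreshes. After it, the bounds in (a) and (b) involve no dimension, condition number or effective rank.

**Why the threshold is $p+q=1$.** For intuition, take $A=B=A_\varepsilon:=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$. The small eigenvalues have total weight about $m\varepsilon^{1-p}$ in the overhead and about $m\varepsilon^q$ in the statistic (1). The leading column supplies only $N$ vectors per refresh, so the other columns must fill most of the spectrum of $L_t$. That part comes out too small when $m\varepsilon^q\ll1$. If $q\le1-p$, this happens only when it also has little weight in the overhead.

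**Proof outline.** We describe each factor by two scalars: an upper scale that is linear in the factor, and a lower scale that is superadditive. Both are compatible with averaging. The upper scale of one factor bounds from below the weight it gives to every spectral tail. A random-matrix estimate and a Hardy-type sum convert these weights into a lower scale for the other factor. The four scalars then satisfy a geometric drift inequality.

> **Takeaway.** With the inverse square root and comparable spectra, every divergence from KL to SQ needs only a constant history.

## 5 Failure beyond the Threshold

For Q3, we use the exact model and start the iteration at the true factors. Approximation error and poor initialization are then both absent.

**Theorem 3 (Lower Bounds).** *There are $N_0,K,c>0$, depending only on $p,q,\beta$, with the following property. Let $m=n$ be sufficiently large and $N_0\le N\le cm/\log m$. Take the exact model with $(L_0,R_0)=(A,B)$ and $C=A\otimes B$. Each bound below holds with probability at least $1/2$ at each stated time.*

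- **(a)** *If $p+q>1$ and $A=B=A_\varepsilon$ with $\varepsilon=m^{-1/(1-p)}$, then*
$$\Gamma_p(S_t,C)\ge m^c\qquad(K\log m\le t\le m^c).$$
*For $q\le1$, there is no upper limit on $t$. For $q=1$ and $p=\frac12$, the bound improves to $m/\log^Km$.*
- **(b)** *If $p(1+q)>1$, then for $A=B=A_\varepsilon$ with a suitable $\varepsilon=e^{-\Theta(m/N)}$,*
$$\Gamma_p(S_t,C)\ge e^{cm/N}\qquad(m/N\le t\le e^{cm/N}).$$
- **(c)** *If $0<q<1$, then for $A=B=A_\varepsilon$ with a suitable $\varepsilon=e^{-\Theta(m/N)}$,*
$$\lambda_1(S_t^{-1}C)\ge e^{cm/N}\qquad(t\ge m/N).$$
- **(d)** *If $0<q<1$, $A=I$ and $B=A_\varepsilon$ with $\varepsilon$ sufficiently small, then*
$$\Gamma_p(S_t,C)\ge c(m/N)^p\qquad(t=\lfloor m/(4N)\rfloor).$$

Theorems 2 and 3 together classify the family.

**Corollary 4 (Sharp Threshold).** *Fix $p\in(0,\frac12]$, $q\in[0,2]$, $\beta\in(0,1)$ and $N\ge N_0$. In the exact model started at the true factors, consider the supremum of $\mathbb E\,\Gamma_p(S_t,A\otimes B)$ over widths $m=n$, times $t$ and pairs $(A,B)$.*

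1. *Over balanced pairs, it is finite if and only if $p+q\le1$.*
2. *Over all pairs, it is finite if and only if $q=0$.*

**Accurate estimation is not necessary.** For SQ, Theorems 2(a) and 3(c) apply to the same instance. The fit underestimates some directions exponentially, yet its expected overhead is constant. A method can therefore estimate the second moment far worse than KL and still train within a constant factor of it.

**Scope and limitations.** The overhead evaluates each $S_t$ as a fixed preconditioner in the model of Section 3. It is not an end-to-end loss bound for a network. Model (2) allows only bounded departures from Kronecker structure. We have not optimized the constants or the exponent $c$ in Theorem 3(a).

The lower bounds concern (1) without damping or grafting. The training runs of Lin et al. and Liu et al. also average eigenvalues separately, which may reduce these losses. The agreement between Table 1 and their ranking is therefore qualitative.

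> **Takeaway.** For the inverse square root, SQ is the last divergence whose overhead stays bounded on comparable spectra. KL is the only one whose overhead stays bounded on all spectra.

## 6 Conclusion

With a short gradient history, the divergence and the inverse root should be chosen together. For comparable factor spectra, the overhead is independent of width exactly when $p+q\le1$. The four standard divergences fall into four different regimes, in an order consistent with the one observed in training. Determining how eigenvalue correction changes this classification remains open.

## Appendix A. Related Work

**Kronecker estimation.** The closest result is Proposition 4 of Liu et al. (2026), which gives the variance of one factor when the other is exact. McCormack and Hoff (2023) show that the partial-trace (VN) estimator can have $\max(m,n)$ times the asymptotic variance of the maximum likelihood (KL) estimator. We borrow the test matrix $A_\varepsilon$ from them. Franks et al. (2026) bound the error of the offline KL fit in the exact model, and He and Cheng (2026) improve the sample threshold for tensors.

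These results control estimation error. By Theorem 3(c), relative spectral accuracy is unavailable in the regime of Theorem 2(a). We know of no earlier threshold separating the coupled online iterations in a training criterion.

**Convergence of Shampoo.** Gupta et al. (2018), Li et al. (2026) and Sarkar et al. (2026) give optimization guarantees for classical Shampoo. Our question is how the quality of the preconditioner depends on the divergence.

**Techniques.** Lemma 5 is a small-ball estimate in the spirit of Oliveira (2016) and Mourtada (2022). The pseudoinverse construction in Lemma 6 comes from randomized low-rank approximation (Halko et al., 2011). The sublinear feedback in Lemma 7 is analogous to the contraction of power maps used for deterministic iterations by Tsai et al. (2024) and Burri (2025).

## Appendix B. Proofs

We use the following standard facts for $0\le a\le1$ (Bhatia, 1997). The map $X\mapsto X^a$ is operator monotone. The map $X\mapsto X^{-a}$ is operator decreasing and operator convex. Finally, $(X^a)_{jj}\le X_{jj}^a$.

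The last fact and Hölder's inequality in an eigenbasis of $S$ give, for $0<a<1$,

$$
\operatorname{Tr}X^{1-a}\le\operatorname{Tr}(XS^{-a})^{1-a}(\operatorname{Tr}S^{1-a})^a.\tag{3}
$$

In particular, $\Gamma_p\ge1$.

### B.1 Proof of Proposition 1

The vector $P^{-1/2}x_j$ follows a linear recursion with matrix $I-\eta P^{1/2}HP^{1/2}$ and noise covariance

$$
\Omega=\eta^2P^{1/2}CP^{1/2}/\mathsf b+\delta^2P^{-1/2}QP^{-1/2}.
$$

Use an eigenbasis of $P^{1/2}HP^{1/2}$, with eigenvalues $h_i$. Stability means $0<\eta h_i<2$, and the stationary loss is

$$
\sum_i\frac{\Omega_{ii}}{2\eta(2-\eta h_i)}\ge\frac{\eta\operatorname{Tr}(PC)}{4\mathsf b}+\frac{\delta^2\operatorname{Tr}(P^{-1}Q)}{4\eta}.
$$

Minimizing the right side gives the claimed bound. The minimizer is proportional to $\delta$, so there the ratio of the two sides tends to one. ∎

### B.2 Inverse Moments of One Statistic

The iteration is equivariant under orthogonal changes of basis and under separate rescalings of $(A,L)$ and $(B,R)$. We take $A$ and $B$ diagonal with decreasing entries, and write $\lambda_j=\lambda_j(A)$.

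In B.2 and B.3, expectations and norms $\|\cdot\|_\nu=\|\cdot\|_{L^\nu}$ are conditional on the history before one refresh. Constants $K,c$ may change between lines and depend only on $p,q,\beta,\kappa,\nu$. For matrices $D,M\succeq0$ determined by that history, put

$$
W(M)=\frac1N\sum_bY_bMY_b^\top,\qquad X=\frac{\operatorname{Tr}(DW(M))}{\operatorname{Tr}D\operatorname{Tr}M}.
$$

In eigenbases of $D$ and $M$, the variable $X$ is a weighted sum of squared entries of the $Y_b$. Its weights $w_i$ sum to one and are at most $\lambda_1(M)/(N\operatorname{Tr}M)$. Minkowski's inequality gives

$$
\|X\|_\nu\le2\nu\kappa^2.\tag{4}
$$

For every integer $a\ge1$, we also have

$$
\mathbb EX^{-a}\le2^a\qquad\text{if }\max_iw_i\le1/(4a).\tag{5}
$$

To prove (5), note that a standard Gaussian $z$ satisfies $\mathbb Ee^{-\theta w(z+y)^2}\le(1+2\theta w)^{-1/2}$ for every shift $y$. Conditioning successively over $b$ and using concavity of the logarithm gives

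$$
\mathbb Ee^{-\theta X}\le\prod_i(1+2\theta w_i)^{-1/2}\le\Big(1+\frac{\theta}{2a}\Big)^{-2a}.
$$

The right side is the Laplace transform of $\chi^2_{4a}/(4a)$. Integrating against $\theta^{a-1}/(a-1)!$ yields $\mathbb EX^{-a}\le\prod_{j=1}^a\frac{4a}{4a-2j}\le2^a$.

**Lemma 5 (Leading Blocks).** *Let $\nu,k,h$ be positive integers with $k\le m$ and $Nh\ge12\nu k$. Let $0<\tau\le T_h(M)$. There is $0\preceq M'\preceq M$ with $\operatorname{Tr}M'=\tau$ such that the leading $k\times k$ block $Q$ of $W(M')/\tau$ satisfies $\|\lambda_{\min}(Q)^{-1}\|_\nu\le K$.*

*Proof.* Cap the eigenvalues of $M$ at $\tau/h$. Their sum remains at least $\tau$: either the first $h$ reach the cap, or all eigenvalues from index $h$ onward are unchanged. Scale the result down to trace $\tau$ to obtain $M'$. By (5),

$$
\mathbb E(\omega^\top Q\omega)^{-3\nu k}\le2^{3\nu k}\qquad\text{for every unit }\omega\in\mathbb R^k.\tag{6}
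$$

Let $\mathbb E_\omega$ denote the uniform average on the sphere. The map $\omega\mapsto Q^{1/2}\omega/\|Q^{1/2}\omega\|$ has Jacobian $(\det Q)^{1/2}(\omega^\top Q\omega)^{-k/2}$. Hence

$$
\mathbb E_\omega(\omega^\top Q^{-1}\omega)^k=(\det Q)^{1/2}\,\mathbb E_\omega(\omega^\top Q\omega)^{-3k/2}.
$$

The left side is at least $\lambda_{\min}(Q)^{-k}\mathbb E_\omega\omega_1^{2k}$, and

$$
\mathbb E_\omega\omega_1^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{2j+k}\ge\frac{k!}{(3k)^k}\ge(3e)^{-k}.
$$

Since $\det Q\le(\operatorname{Tr}Q/k)^k$, we obtain

$$
\lambda_{\min}(Q)^{-1}\le3e\,(\operatorname{Tr}Q/k)^{1/2}\,\Theta,\qquad\Theta=\big[\mathbb E_\omega(\omega^\top Q\omega)^{-3k/2}\big]^{1/k}.
$$

This extends to singular $Q\neq0$ by adding a vanishing multiple of $I$. Jensen's inequality and (6) give $\|\Theta\|_{2\nu k}\le2^{3/2}$. Cauchy–Schwarz and (4) finish the proof. ∎

**Lemma 6 (Held-Out Inverse Roots).** *Let $\nu,d$ be positive integers and $N\ge48\nu d$. Suppose $\tau_1\ge\dots\ge\tau_m>0$ and $\tau_k\le T_{\lceil k/d\rceil}(M)$. Then $\Delta=A^{1/2}W(M)A^{1/2}$ satisfies, for $0<a<1$,*

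$$
\|\operatorname{Tr}(A\Delta^{-a})\|_\nu\le K\sum_k\lambda_k^{1-a}\tau_k^{-a}.
$$

*Proof.* Put $\varphi(z)=\operatorname{Tr}(A(\Delta+zI)^{-1})$. We have $x^{-a}=c_a\int_0^\infty z^{-a}(x+z)^{-1}dz$ for a constant $c_a$. By Minkowski's inequality, it suffices to prove

$$
\|\varphi(z)\|_\nu\le K\sum_j\frac{\lambda_j}{\lambda_j\tau_j+z}.\tag{7}
$$

Let $k$ be the number of indices with $\lambda_j\tau_j>z$. If $k=0$, then (7) follows from $\varphi(z)\le\operatorname{Tr}A/z$.

Otherwise, apply Lemma 5 with moment $2\nu$, $h=\lceil k/(2d)\rceil$ and $\tau=\tau_{\lceil k/2\rceil}$. Write $W(M')=FF^\top$. Let $F_1$ be the first $k$ rows of $F$, let $F_2$ be the other rows, and let $A_2$ be the corresponding block of $A$. Since $W(M)\succeq FF^\top$, the ridge regression identity gives

$$
\varphi(z)\le\min_U\Big\{\|U\|_F^2+z^{-1}\|A^{1/2}(I-FU)\|_F^2\Big\}.
$$

Choose $U=[F_1^+,0]$. The first $k$ rows of $I-FU$ vanish, and the others are $[-F_2F_1^+,I]$. Therefore

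$$
\varphi(z)\le\frac{k+z^{-1}\|A_2^{1/2}F_2\|_F^2}{\tau\lambda_{\min}(Q)}+\frac{\operatorname{Tr}A_2}{z}.
$$

By (4), $\|A_2^{1/2}F_2\|_F^2$ has $L^{2\nu}$ norm at most $K\tau\operatorname{Tr}A_2$. Cauchy–Schwarz now gives

$$
\|\varphi(z)\|_\nu\le K\Big(\frac k\tau+\sum_{j>k}\frac{\lambda_j}{z}\Big)\le2K\Big(\sum_{j\le k}\frac1{\tau_j}+\sum_{j>k}\frac{\lambda_j}{z}\Big).
$$

By the choice of $k$, each summand is at most twice the corresponding summand in (7). ∎

### B.3 Upper and Lower Scales

Let $q\in[0,1]$. Assume that $(A,B)$ is balanced if $q>0$, and that $1/\kappa\le m/n\le\kappa$ if $q=0$.

**Spectral tails.** For $q>0$, normalize $\operatorname{Tr}A^q=\operatorname{Tr}B^q=1$ and put $s_k=s_k(A)=\sum_{j\ge k}\lambda_j^q$. Summing the $q$-th powers of the two balance inequalities gives

$$
s_{\lceil k/\kappa\rceil}(B)\ge\kappa^{-4}s_k(A).\tag{8}
$$

For $0\le\alpha<1$ and $q'\ge q$, we have the Hardy-type bound

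$$
\sum_k\lambda_k^{q'}s_k^{-\alpha}\le\frac{\operatorname{Tr}A^{q'}}{1-\alpha}.\tag{9}
$$

Indeed, $\lambda_j^{q'-q}$ is nonincreasing, so the normalized tails $s_k'=\sum_{j\ge k}\lambda_j^{q'}/\operatorname{Tr}A^{q'}$ satisfy $s_k'\le s_k$. Moreover, $\sum_k(s'_k-s'_{k+1})(s'_k)^{-\alpha}\le\int_0^1s^{-\alpha}ds$.

**The scales.** Put $\widetilde L=A^{-1/2}LA^{-1/2}$, and define

$$
\bar w_j=\frac1j\sum_{i\le j}\widetilde L_{ii},\qquad\ell_*(L)=\frac{\sum_j\lambda_j^{1-p}\widetilde L_{jj}}{\operatorname{Tr}A^{1-p}}.
$$

The upper scale is

$$
\ell(L)=\ell_*(L)+\begin{cases}\sum_j\lambda_j^q\big(\widetilde L_{jj}+s_j^{q-1}\bar w_j\big),&q>0,\\ \operatorname{Tr}\widetilde L/m,&q=0,\end{cases}
$$

and the lower scale is

$$
\ell'(L)=\begin{cases}\lambda_{\min}(\widetilde L),&q=0,\\ \operatorname{Tr}(AL^{q-1})^{-1/(1-q)},&0<q<1,\\ \operatorname{Tr}L,&q=1.\end{cases}
$$

Define $r,r'$ from $(R,B)$ in the same way.

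By (9), $\ell(L)=\operatorname{Tr}(D\widetilde L)$ for a fixed $D\succeq0$ with $\operatorname{Tr}D\le K$. The function $\ell'$ is monotone and homogeneous of degree one, with $\ell'(A)=1$. The set $\{\ell'\ge1\}$ is convex, so $\ell'$ is superadditive.

The diagonal bound on matrix powers and Jensen's inequality give

$$
\operatorname{Tr}L^{1-p}\le\ell^{1-p}\operatorname{Tr}A^{1-p},\qquad(\ell')^q\le\operatorname{Tr}L^q\le\ell^q\quad(q>0).\tag{10}
$$

Here the lower bound on $\operatorname{Tr}L^q$ is (3) with $a=1-q$, and is trivial for $q=1$. In all cases $\ell'\le\ell$.

A subscript $+$ denotes the value after one refresh.

**Lemma 7 (One Refresh).** *Fix $\mu\in(0,\frac14]$ and let $N\ge N_0(p,q,\kappa,\mu)$. There are $u,v>0$ determined by the current state, and a random $\xi\ge1$, such that*

$$
u\le1/r',\qquad v\ge1/r,\qquad u/v\le K_\mu+\mu r/r',\tag{11}
$$

$$
\ell_+\le\beta\ell+u\xi,\qquad\ell'_+\ge\beta\ell'+v/\xi,\qquad\mathbb E\xi^2\le K_*.\tag{12}
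$$

*Here $K_\mu$ depends only on $q,\mu$, and $K_*$ only on $p,q,\beta,\kappa$. If $p+q\le1$, then also*

$$
\|\operatorname{Tr}(AL_+^{-p})\|_4\le Kr^p\operatorname{Tr}A^{1-p}.\tag{13}
$$

*For $q=1$ and $p=\frac12$, (13) holds with an extra factor $\sqrt m$.*

*Proof.* We have $\Delta^L=A^{1/2}W(M)A^{1/2}$ with

$$
M=B^{1/2}R^{q-1}B^{1/2}/\operatorname{Tr}R^q.\tag{14}
$$

Set $u=\operatorname{Tr}M$. By (4), $\|\ell(\Delta^L)/u\|_2\le K$. Since $\ell$ is linear and $\ell'$ is superadditive, (12) will follow from

$$
\|v/\ell'(\Delta^L)\|_2\le K.\tag{15}
$$

Since $L_+\succeq\gamma\Delta^L$, it suffices to prove (13) with $\Delta^L$ in place of $L_+$.

**Case $0<q<1$.** We first prove a deterministic bound, stated for the left factor:

$$
T_{\lceil k/2\rceil}(X)\ge\tfrac14\ell^{q-1}s_k^{1+q},\qquad X=A^{1/2}L^{q-1}A^{1/2}.\tag{16}
$$

For $i\le j$,

$$
(X^{-1})_{ii}\le L_{ii}^{1-q}/\lambda_i\le\lambda_j^{-q}\widetilde L_{ii}^{1-q}.
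$$

So the leading $j\times j$ block of $X^{-1}$ has trace at most $j\lambda_j^{-q}\bar w_j^{1-q}$. Its $\lceil j/2\rceil$-th smallest eigenvalue is then at most $2\lambda_j^{-q}\bar w_j^{1-q}$. Interlacing gives $\lambda_{\lceil j/2\rceil}(X)\ge\frac12\lambda_j^q\bar w_j^{q-1}$. Summing over $j\ge k$ and applying Jensen's inequality yields

$$
4T_{\lceil k/2\rceil}(X)\ge\sum_{j\ge k}\lambda_j^q\bar w_j^{q-1}\ge s_k\Big(s_k^{-1}\sum_{j\ge k}\lambda_j^q\bar w_j\Big)^{q-1}.
$$

By the definition of $\ell$, the last sum is at most $\ell s_k^{1-q}$. The right side is therefore at least $\ell^{q-1}s_k^{1+q(1-q)}$, which proves (16).

Set $v=r^{q-1}/\operatorname{Tr}R^q$, and note that $u=(r')^{q-1}/\operatorname{Tr}R^q$. The first two bounds in (11) follow from (10). The third holds because $u/v=(r/r')^{1-q}$ is sublinear in $r/r'$.

Applying (16) to $(R,B)$ and using (8) gives

$$
T_{\lceil k/(2\kappa)\rceil}(M)\ge cvs_k^{1+q}.
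$$

Fix an integer $\nu\ge\max\{4,2/(1-q)\}$. For $0<a\le1-q$, we have $a(1+q)\le1-q^2<1$. Lemma 6 and (9) thus give

$$
\|\operatorname{Tr}(A(\Delta^L)^{-a})\|_\nu\le Kv^{-a}\sum_k\lambda_k^{1-a}s_k^{-a(1+q)}\le Kv^{-a}\operatorname{Tr}A^{1-a}.
$$

Taking $a=1-q$ proves (15). Taking $a=p$ proves (13).

**Case $q=0$.** Here $M=\widetilde R^{-1}/n$, so $u\le1/r'$. Take $N\ge48\kappa/\mu$ and $h=\lceil48m/N\rceil$, so that $h-1\le\mu n\le n/4$. At least $n/2$ eigenvalues of $\widetilde R$ are at most $2r$. Hence $v:=8T_h(M)\ge1/r$. Also,

$$
u\le T_h(M)+\frac{h-1}{nr'}\le v\,(1+\mu r/r').
$$

This proves (11). Lemma 5 with $k=m$ and $\nu=4$ gives $\|v/\lambda_{\min}(W(M))\|_4\le K$. Both (15) and (13) follow from $\Delta^L\succeq\lambda_{\min}(W(M))A$.

**Case $q=1$.** Here $M=B/r'$, and $u=v=1/r'$ satisfies (11). Bound (15) follows from (5). By (8), we may apply Lemma 6 with $d=2\kappa$ and

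$$
\tau_k=\kappa^{-4}vs_{\lceil k/2\rceil}\ge cvk\lambda_k.
$$

This gives $\|\operatorname{Tr}(A(\Delta^L)^{-1/2})\|_4\le K\sqrt{m/v}$. Since $\operatorname{Tr}A^{1/2}\ge1$, the last claim follows. ∎

### B.4 Stability and Proof of Theorem 2

Put

$$
x=\ell/\ell',\qquad y=r/r',\qquad\pi=\ell r,\qquad\psi=1/(\ell'r').
$$

**Lemma 8 (Stability of the Coupled Iteration).** *Under the assumptions of B.3, there are $N_0$, $K$ and $\rho<1$ such that, for $N\ge N_0$ and $t\ge0$,*

$$
\mathbb E(x_t+y_t+\pi_t+\psi_t)\le K(1+\rho^t\kappa_0^2).
$$

*Proof.* Apply Lemma 7 to both factors. Use the larger of the two variables $\xi$ for both, doubling $K_*$. From (11) and (12),

$$
\pi_+\le(\beta\ell+\xi/r')(\beta r+\xi/\ell')\le\beta^2\pi+\xi(x+y)+\xi^2\psi.
$$

Next, $\ell'_+r'_+\ge\beta r'v/\xi\ge\beta/(\xi y)$, so $\psi_+\le\xi y/\beta$. Finally, since $v/\ell'\ge x/\pi$,

$$
x_+\le\frac{\beta\ell}{\beta\ell'+v/\xi}+\xi^2\frac uv\le\frac{x\xi\pi}{\xi\pi+x}+\xi^2(K_\mu+\mu y).
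$$

The first term on the right is concave and increasing in $\xi$. For any $\alpha\in(0,1]$, its conditional mean is therefore at most

$$
x-\frac{x^2}{K_*\pi+x}\le x-2\alpha x+\alpha^2(K_*\pi+x)\le(1-\alpha)x+\alpha^2K_*\pi.
$$

The same argument applies to $y_+$. Put $z=x+y$ and choose $\mu=\alpha/(2K_*)$. With conditional expectations,

$$
\begin{aligned}
\mathbb E\pi_+&\le\beta^2\pi+K_*z+K_*\psi,\\
\mathbb E\psi_+&\le K_*z/\beta,\\
\mathbb Ez_+&\le(1-\alpha/2)z+2\alpha^2K_*\pi+2K_*K_\mu.
\end{aligned}
$$

Now set

$$
\alpha=\frac{\beta(1-\beta^2)}{48K_*^3},\qquad\Lambda=\frac{12K_*^2}{\beta\alpha},\qquad V=\pi+2K_*\psi+\Lambda z.
$$

This choice is legitimate because $K_*$ does not depend on $\mu$. In the resulting bound on $\mathbb EV_+$, the coefficient of $\pi$ is $(1+\beta^2)/2$ and that of $\psi$ is $K_*$. The coefficient of $z$ is

$$
K_*+2K_*^2/\beta+\Lambda(1-\alpha/2)\le\Lambda(1-\alpha/4).
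$$

Thus $\mathbb EV_+\le\rho V+K$ with $\rho=1-\alpha/4$.

Initially, $\ell\le K\lambda_1(\widetilde L)$ and $\ell'\ge\lambda_{\min}(\widetilde L)$, and likewise for $R$. Hence $\pi_0\le K\kappa_0$ and $\psi_0\le\kappa_0$. Since $x,y\ge1$ and $xy=\pi\psi$, we get $V_0\le K\kappa_0^2$. Iterating proves the lemma. ∎

**Proof of Theorem 2.** Suppose $p+q\le1$. By (10) and (13),

$$
\Gamma_p(L_+,A)\le\Xi\,(r\ell_+)^p,\qquad\Gamma_p(R_+,B)\le\Xi'\,(\ell r_+)^p,
$$

where $\Xi,\Xi'$ have bounded conditional $L^4$ norms. Since $p\le\frac12$,

$$
\Gamma_p(S_+,A\otimes B)\le\Xi\Xi'(1+\sqrt{\pi\pi_+})\le\Xi\Xi'+\pi(\Xi\Xi')^2+\pi_+.
$$

Lemma 8 bounds the expectation as required. For $q=1$ and $p=\frac12$, the same argument has an extra factor $\sqrt{mn}$.

Model (2) implies $C_t\succeq A\otimes B$. Since $S_t^{-p}$ is a Kronecker product, it also implies $\operatorname{Tr}(C_tS_t^{-p})\le2\kappa^2\operatorname{Tr}((A\otimes B)S_t^{-p})$. Therefore

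$$
\Gamma_p(S_t,C_t)\le2\kappa^2\,\Gamma_p(S_t,A\otimes B).
$$

Finally, for $q=0$ we have $\lambda_1(S_t^{-1}(A\otimes B))=\psi_t$, which Lemma 8 bounds. ∎

### B.5 Proof of Theorem 3(a)–(c)

Take the exact model with $L_0=R_0=A=B=A_\varepsilon$, large $m$ and $N\ge N_0$. Put

$$
\sigma=m\varepsilon^q,\qquad J=\lceil10\log\varepsilon/\log\beta\rceil,\qquad\Pi=I-e_1e_1^\top.
$$

**Lemma 9 (Collapse of the Fitted Tail).** *Suppose $q>0$, $m\varepsilon^{1-p}\le1$, $\sigma\le1$ and $NJ\le m/4$. Fix $t>J$ and set*

$$
\theta=\begin{cases}J^K\sigma^{q^2},&q\le1,\\ t^K\sigma,&q>1.\end{cases}
$$

*With probability at least $1/2$, one factor $F\in\{L_t,R_t\}$ has at least $m/4$ eigenvalues at most $\varepsilon\theta\operatorname{Tr}F$. For $q=1$, both factors do. For $q<1$, the same event also gives $\operatorname{Tr}S_t\le J^K$.*

*Proof.* Write $\lesssim$ and $\approx$ for comparisons up to a factor $J^K$. By (4), (5) and Markov's inequality, any $O(J)$ of the quadratic forms in B.2 all lie within a factor $KJ$ of their conditional means, with probability $0.99$. We use fewer than fifty events of probability $0.99$ and work on their intersection.

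Let $M_i$ be the matrix (14) at time $i$. The share of its trace outside its top eigenvector is

$$
\varsigma_i:=\frac{T_2(M_i)}{\operatorname{Tr}M_i}\le\frac{\varepsilon\operatorname{Tr}(\Pi R_i^{q-1})}{\operatorname{Tr}(BR_i^{q-1})}.\tag{17}
$$

Let $\varsigma$ be the maximum of these shares over $t-J\le i<t$ and over both factors.

**Step 1: rank counting.** Split $M_i$ into its top rank-one part and the remainder. This splits $\Delta_i^L$ into a matrix of rank at most $N$ and a remainder $\Delta_i'$. Comparing conditional means gives

$$
\operatorname{Tr}(\Pi\Delta'_i)\lesssim m\varepsilon\varsigma_i\operatorname{Tr}\Delta_i^L.
$$

Let $U$ be the subspace orthogonal to $e_1$ and to the ranges of the low-rank parts for $t-J\le i<t$. Its dimension is at least $m-1-NJ\ge m/2$. Unrolling (1), its projector $P_U$ satisfies

$$
\operatorname{Tr}(P_UL_t)\lesssim(m\varepsilon\varsigma+f_L)\operatorname{Tr}L_t,\qquad f_L=\beta^J\frac{\operatorname{Tr}L_{t-J}}{\operatorname{Tr}L_t}.\tag{18}
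$$

The same holds for $R_t$, and

$$
f_Lf_R\le\varepsilon^{20}\operatorname{Tr}S_{t-J}/\operatorname{Tr}S_t.\tag{19}
$$

It remains to bound $\varsigma$ and this ratio of traces.

**Step 2: the case $q<1$.** Since $1\le\operatorname{Tr}A^q\le2$, the normalization of B.3 changes only constants. Lemma 8 with $\kappa_0=1$ and Markov's inequality give

$$
\ell_i\approx\ell'_i\approx1/r_i\approx1/r'_i\qquad(t-J-1\le i\le t).
$$

We have $\operatorname{Tr}L\le(\operatorname{Tr}L^q)^{1/q}\le\ell$. Also $\operatorname{Tr}(AL^{q-1})\ge\operatorname{Tr}A\,(\operatorname{Tr}L)^{q-1}$, so $\operatorname{Tr}L\ge c\ell'$. Hence $\operatorname{Tr}S_i\approx1$ in this range.

Apply (16) with $k=\lceil m/2\rceil$, for which $s_k\ge\sigma/4$. Then apply Lemma 5 to the right statistic, with block size $m$ and $h=\lceil m/4\rceil$. By (10) and Markov's inequality, for $t-J\le i<t$,

$$
\lambda_{\min}(R_i)\ge\gamma\lambda_{\min}(\Delta^R_{i-1})\gtrsim\varepsilon\sigma^{1+q}/\ell_{i-1}\gtrsim\varepsilon\sigma^{1+q}r'_i.
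$$

The last step uses $\ell_i\ge\beta\ell_{i-1}$. Substituting in (17) gives

$$
\varsigma\lesssim m\varepsilon(\varepsilon\sigma^{1+q})^{q-1}=\sigma^{q^2}.
$$

**Step 3: the shares for $q\ge1$.** If $q=1$, then $M_i\propto B$ and $\varsigma\le\sigma$.

Let $q>1$. Control the quadratic forms at all times before $t$, and put $b=Kt^2$. The inequality $\operatorname{Tr}(\Pi X)\le bm\varepsilon X_{11}$ then holds for $X=R_0$ and for every $X=\Delta^R_i$. It therefore holds for every $R=R_i$ with $i\le t$. By concavity of $x^{q-1}$ and $m\varepsilon\le1$,

$$
\operatorname{Tr}(\Pi R^{q-1})\le m(b\varepsilon R_{11})^{q-1},\qquad(R^{q-1})_{11}\ge R_{11}(\operatorname{Tr}R)^{q-2}\ge(2b)^{q-2}R_{11}^{q-1}.
$$

Thus (17) gives $\varsigma\le2b\sigma$.

**Step 4: the traces for $q\ge1$.** From (14), $B\succeq\varepsilon I$ and $\operatorname{Tr}B\le2$,

$$
\varepsilon/\operatorname{Tr}R\le\operatorname{Tr}M\le2m/\operatorname{Tr}R.
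$$

Let $\zeta,\zeta'$ be the traces of the two statistics divided by their conditional means. Then

$$
\beta\gamma\varepsilon\zeta\le\operatorname{Tr}S_+\le\beta^2\operatorname{Tr}S+4m(\zeta+\zeta')+16m^2\zeta\zeta'/\operatorname{Tr}S.
$$

The left inequality and (5) give $\mathbb E(\operatorname{Tr}S_i)^{-1}\le K/\varepsilon$ for all $i$. The right inequality and (4) then give $\mathbb E\operatorname{Tr}S_i\le Km^2/\varepsilon\le K\varepsilon^{-3}$. With probability $0.99$, it follows that $\operatorname{Tr}S_{t-J}/\operatorname{Tr}S_t\le K\varepsilon^{-4}$.

**Step 5: conclusion.** In every case, (19) gives $\min(f_L,f_R)\lesssim\varepsilon^8\le m\varepsilon\sigma$. For $q=1$, induction in (1) gives $\operatorname{Tr}L_i=\operatorname{Tr}R_i$, so $f_L=f_R$.

Let $F$ be a factor with the smaller $f$, and take $K$ in the definition of $\theta$ large enough. By (18), the compression of $F$ to a subspace of dimension at least $m/2$ has trace at most $\frac m4\varepsilon\theta\operatorname{Tr}F$. At least $m/4$ of its eigenvalues are then at most $\varepsilon\theta\operatorname{Tr}F$. Interlacing gives the same for $F$. ∎

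**Proof of (a)–(c).** We have $A\succeq\varepsilon I$, $\operatorname{Tr}A^{1-p}\le2$ and $\operatorname{Tr}F^{1-p}\ge(\operatorname{Tr}F)^{1-p}$. So on the event of Lemma 9,

$$
\Gamma_p(F,A)\ge\tfrac1{16}\,m\varepsilon^{1-p}\theta^{-p}.\tag{20}
$$

The other factor has overhead at least one.

For (a), we have $m\varepsilon^{1-p}=1$, $J=\Theta(\log m)$ and $\sigma=m^{-(p+q-1)/(1-p)}$. Lemma 9 applies, and (20) is at least $m^c$ in the stated range of $t$. For $q=1$ and $p=\frac12$, we have $\sigma=1/m$, and (20) applies to both factors. This gives $m/\log^Km$.

For (b) and (c), take $\varepsilon=e^{-c_1m/N}$, with $c_1$ small enough that $NJ\le m/4$. The assumption on $N$ gives $\varepsilon\le m^{-c_1/c}$, so Lemma 9 applies once $c$ is small. In (b) we have $q>1$, and (20) is at least $\frac1{16}t^{-K}\varepsilon^{1-p(1+q)}$, which is exponential in $m/N$ in the stated range.

In (c), let $F'$ be the other factor. Then

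$$
\lambda_1(S_t^{-1}C)=\lambda_1(F^{-1}A)\,\lambda_1(F'^{-1}A)\ge\frac1{\theta\operatorname{Tr}F}\cdot\frac1{\operatorname{Tr}F'}\ge J^{-2K}(m\varepsilon^q)^{-q^2}\ge e^{cm/N}.\qquad∎
$$

### B.6 Proof of Theorem 3(d)

**The limit $\varepsilon\to0$.** Fix $m$, $t$ and the Gaussian matrices. We show by induction that $L_i$ and $\widetilde R_i=B^{-1/2}R_iB^{-1/2}$ have positive-definite limits. Suppose this holds at time $i$, and let $w_i=\lim(\widetilde R_i)_{11}$. Then $R_i\to w_ie_1e_1^\top$ and $\operatorname{Tr}R_i^q\to w_i^q$.

Since $R_i\succeq\beta^iB$, we have $B^{1/2}R_i^{q-1}B^{1/2}\preceq\beta^{i(q-1)}B^q$. All entries of this matrix except the $(1,1)$ entry therefore vanish in the limit. The spectral measure of $R_i$ at $e_1$ converges to the point mass at $w_i$, and its first inverse moment is at most $\beta^{-i}$. Since $1-q<1$, uniform integrability gives $(R_i^{q-1})_{11}\to w_i^{q-1}$.

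Thus $M_i\to e_1e_1^\top/w_i$. The update of $\widetilde R_i$ is continuous in $L_i$, so the induction closes. If $z_{i,b}$ is the first column of $Z_{i,b}$, the limits satisfy $L_0=I$, $w_0=1$ and

$$
L_{i+1}=\beta L_i+\frac\gamma{Nw_i}\sum_bz_{i,b}z_{i,b}^\top,\qquad w_{i+1}=\beta w_i+\frac\gamma N\sum_b\frac{z_{i,b}^\top L_i^{q-1}z_{i,b}}{\operatorname{Tr}L_i^q}.
$$

**The limiting spectrum.** At $t=\lfloor m/(4N)\rfloor$, we have $m/8\le Nt\le m/4$. For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix all lie within $\sqrt k+a$ of $\sqrt m$, with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek, 2001). So with probability at least $1-2e^{-m/32}$, the matrix with columns $z_{i,b}$, $i<t$, has all singular values in $[\sqrt m/4,2\sqrt m]$.

On this event, $L_i\succeq\beta^iI$ gives $w_{i+1}\le\beta w_i+4\gamma\beta^{-i}$, and hence $w_i\le4\beta^{-i}$. Therefore

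$$
\beta^{-t}L_t\succeq I+\frac\gamma{4N}\sum_{i<t}\sum_bz_{i,b}z_{i,b}^\top.
$$

So $\beta^{-t}L_t$ has at least $m/8$ eigenvalues of size at least $\gamma m/(64N)$. It also acts as the identity on the orthogonal complement of the $z_{i,b}$, which has dimension at least $3m/4$. By scale invariance,

$$
\Gamma_p(L_t,I)\ge\frac34\cdot8^{-p/(1-p)}\Big(\frac{\gamma m}{64N}\Big)^p.
$$

By almost sure convergence, half of this bound holds with probability at least $1/2$ for all sufficiently small $\varepsilon>0$. Since $\Gamma_p(R_t,B)\ge1$, the proof is complete. ∎
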